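# Independent Neurons – Exact Width Limits for ReLU Layers with Uncertain Input

Claude

*Autonomous unpublished manuscript*

## Abstract

Fast methods for propagating uncertainty through neural networks treat the neurons of a layer as independent. We ask how wide a ReLU layer can be if any $t$ of its non-constant neurons are independent after activation, when both the layer and its input distribution may be chosen. We determine the maximal width for every $t\ge2$ and every input dimension $m$. It is at most $m+2$ below a critical dimension and unbounded from there on. The critical dimension is $2t-1$ for arbitrary inputs, $2t$ for inputs with a density (log-concave densities suffice), and $2t+1$ for everywhere positive densities. For the last class we characterize the admissible weight matrices. Under an input density, arbitrarily many neurons can be uncorrelated exactly when $m\ge3$. Finally, we prove a Darmois–Skitovich theorem for ReLU neurons with independent inputs that have all exponential moments, and we show that it fails for exponential tails.

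## Introduction

The input of a neural network is often known only up to a probability distribution (PD). Propagating this PD exactly is expensive, so lightweight methods such as that of Gast and Roth (2018) keep one marginal per neuron and discard the dependencies.

Krapf et al. (2024) instead propagate the joint probability density function (PDF), and their Appendix D explains why. A nonsingular weight matrix preserves independence for all inputs only if it is diagonal up to a permutation. Moreover, for a nondegenerate Gaussian input, non-constant pre-activations that outnumber the inputs are at maximal Hellinger distance from their independent approximation.

These results concern neurons before activation. The next layer receives them after activation, and a ReLU erases everything that happens while a neuron is inactive. Full independence is also more than moment propagation needs. If any $t$ neurons are independent, the first $t$ moments of each following pre-activation are the same as under full independence, provided they are finite. This leads to our research question:

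*How many neurons of one ReLU layer with $m$ inputs can be $t$-wise independent?*

Without activation and with finite variances, the rank of the covariance matrix gives the answer $m$. With activation, the answer depends on the signs in the linear relations between the weight vectors. We make three contributions:

- First, we determine the maximal number of non-constant, $t$-wise independent neurons for all $m$ and $t\ge2$, over four classes of input PDs (Theorem 2). For example, a suitable smooth log-concave input in $\mathbb R^4$ admits any prescribed number of pairwise independent neurons, whereas no PDF on $\mathbb R^3$ admits five.
- Second, we characterize the weight matrices whose neurons are $t$-wise independent for some biases and some input of full support (Theorem 1). We also determine the maximal number of uncorrelated neurons under an input PDF (Theorem 4).
- Third, for independent input coordinates with all exponential moments, we show that non-constant, pairwise independent neurons have mutually independent pre-activations (Theorem 3). The tail assumption cannot be dropped.

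## Related Work

Earlier results fall into two groups: those on distributions and those on the geometry of a layer.

In the first group, the theorem of Darmois (1953) and Skitovich (1953) states that two independent linear forms in independent variables can share only Gaussian variables. Theorems 6–8 of Krapf et al. (2024), our starting point, also concern linear forms. Macdonald and Wäldchen (2021) do include the activation and show that finitely parametrized families of PDs that are invariant under ReLU layers must be degenerate. None of these results decides when rectified forms are independent.

In the second group, Sherstov (2008), building on Forster (2002), shows that only $O(m^2)$ halfspaces of $\mathbb R^m$ can have pairwise orthogonal $\pm1$-valued indicators. This does not bound the number of rarely active neurons. Baldi and Vershynin (2021) and Garg, Kleinberg, and Peng (2026) study the capacity of layers for sparse patterns and features, without requiring exact independence. Our constructions use Gale's (1963) neighborly polytopes. The sign condition in Theorem 1 is a variant of the neighborliness condition for nonnegative sparse recovery (Donoho and Tanner 2010).

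To our knowledge, the maximal width has not been determined in any of the nontrivial cases below.

## Independence and Relations between Weights

We first derive three obstructions to independence and then give matching constructions. Throughout, $t\ge2$ and $X$ is a random vector in $\mathbb R^m$. A layer of width $k$ has a weight matrix $W$ with rows $w_i$, pre-activations $L_i=w_i\cdot X+b_i$, and neurons $Y_i=(L_i)_+=\max(L_i,0)$. A neuron is *active* if $Y_i>0$.

**Definition 1 ($t$-independent layer).** *A layer is $t$-independent under the PD of $X$ if no $Y_i$ is almost surely constant and every family of at most $t$ of the $Y_i$ is independent.*

**Definition 2 (Relation).** *A relation is a nonzero $c\in\mathbb R^k$ with $\sum_i c_iw_i=0$. Its sides are $P=\{i:c_i>0\}$ and $Q=\{i:c_i<0\}$. One of them may be empty.*

For every relation, $\sum_i c_iL_i$ is constant. The first lemma is a standard type of Gale diagram argument.

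**Lemma 1 (Balanced relations).** *Any $m+2$ vectors in $\mathbb R^m$ have a relation with $|P|\le\lfloor (m+1)/2\rfloor$ and $|Q|\le\lceil (m+1)/2\rceil$.*

*Proof.* The relations of norm one form a sphere of positive dimension, which is connected. Each of the two inequalities defines a closed subset. These subsets cover the sphere, since violating both requires $m+3$ nonzero entries. Both are nonempty, since a relation among the first $m+1$ vectors has a side of size at most $\lfloor (m+1)/2\rfloor$ and may be negated. Hence they intersect. □

**Lemma 2 (Small sides are bounded).** *If a relation of a $t$-independent layer has $|P|\le t$, then $Y_i$ is essentially bounded for every $i\in P$.*

*Proof.* Suppose that $Y_i$ is unbounded for some $i\in P$, and condition on $Y_i>M$. By independence, all other neurons of $P$ are active with a positive probability that does not depend on $M$. On this event,
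$$c_iM<\text{const}+\sum_{j\in Q}|c_j|Y_j .$$
The conditioning leaves the PD of each $Y_j$, $j\in Q$, unchanged. Thus the conditional probability of this inequality tends to zero as $M\to\infty$, a contradiction. □

The next lemma separates inputs with a PDF from arbitrary inputs.

**Lemma 3 (Critical relations force an atom).** *If a relation of a $t$-independent layer has $|P|,|Q|\le t$, then $|P|=|Q|=t$, and $X$ lies in some hyperplane with positive probability.*

*Proof.* After rescaling the neurons, $|c_i|=1$ on $P\cup Q$. By Lemma 2 applied to $\pm c$, the numbers $s_i=\operatorname{ess\,sup}Y_i>0$ are finite for $i\in P\cup Q$. Put
$$D_i=s_i-L_i,\qquad h=\min_i s_i,\qquad D(S)=\sum_{i\in S}D_i .$$
Each $D_i$ has essential infimum zero and is not almost surely zero. Moreover, $\min(D_i,h)$ is a function of $Y_i$. By independence, $D(P)$ and $D(Q)$ both have essential infimum zero. Their difference is constant, so
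$$D(P)=D(Q).\tag{1}$$
In particular, neither side is empty. If $|P|<t$, take $j\in Q$ and $\eta\in(0,h)$ with $\Pr(D_j>\eta)>0$. By independence, the event $D(P)<\eta<D_j$ has positive probability, contradicting Eq. 1. By symmetry, $|P|=|Q|=t$.

For $\lambda\ge1$ define
$$\varphi_i(\lambda)=E[e^{-\lambda D_i}1_{\{D_i<h\}}],\qquad Z_S=Ee^{-\lambda D(S)} .$$
For $0<\varepsilon<h$ we have $\varphi_i(\lambda)\ge\Pr(D_i<\varepsilon)e^{-\varepsilon\lambda}$, so $\log\varphi_i(\lambda)=o(\lambda)$. For $|S|=t$, independence gives $0\le Z_S-\prod_{i\in S}\varphi_i\le e^{-\lambda h}$. Hence
$$Z_S=\bigl(1+O(e^{-\lambda h/2})\bigr)\prod_{i\in S}\varphi_i(\lambda).\tag{2}$$

Let the subscript $\lambda$ refer to the PD reweighted by $e^{-\lambda D(P)}/Z_P=e^{-\lambda D(Q)}/Z_Q$. For $i\in P$ and $j\in Q$ put $V=D_i-D_j$, and let $V'$ be an independent copy under this PD. By Eq. 2,
$$1+\lambda^2\operatorname{Var}_\lambda V\le E_\lambda\cosh\bigl(\lambda(V-V')\bigr)=E_\lambda e^{\lambda V}E_\lambda e^{-\lambda V}=\frac{Z_{P-i+j}\,Z_{Q-j+i}}{Z_PZ_Q}=1+O(e^{-\lambda h/2}).$$
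Here $P-i+j$ denotes $P$ with $i$ replaced by $j$. Applying this to two distinct $i,i'\in P$ and the same $j$ gives
$$\operatorname{Var}_\lambda(D_i-D_{i'})=O(e^{-\lambda h/2}).$$

By Eq. 2, the event that $D_l<h$ for all $l\in P$ has reweighted probability tending to one. Conditionally on it, these $D_l$ are independent with variances $(\log\varphi_l)''(\lambda)$. The law of total variance therefore yields $(\log\varphi_i)''=O(e^{-\lambda h/2})$.

Since $\log\varphi_i$ is convex and $o(\lambda)$, its derivative tends to zero. Integrating twice shows that $\log\varphi_i$ is bounded below. Thus $\Pr(L_i=s_i)=\lim_{\lambda\to\infty}\varphi_i(\lambda)>0$. Finally, $w_i\ne0$ because $Y_i$ is non-constant. □

We now turn to the constructions. For a finite measure $\mu$ on the input space and a set $T$ of neurons, define the *active marginal*
$$\mu_T(B)=\mu\bigl((Y_i)_{i\in T}\in B\bigr),\qquad B\subset(0,\infty)^T,$$
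where $\mu_\emptyset$ is the total mass. Suppose that for some measure $\pi$ on $(0,\infty)$,
$$\mu_T=\pi^{\otimes T}\quad\text{for all }|T|\le t.\tag{3}$$
Then $\mu$ is a PD under which any $t$ neurons are independent. Indeed, the events $\{Y_i\in B\}$ with $B\subset(0,\infty)$ are closed under intersection and generate $\sigma(Y_i)$.

An *$S$-lift* of a measure $\eta$ on $(0,\infty)^S$ is a measure $\mu$ with $\mu_S=\eta$ under which, almost everywhere, exactly the neurons in $S$ are active. The next lemma achieves Eq. 3 by inclusion–exclusion.

**Lemma 4 (Completion).** *Let $p=1/(3k)$ and let $\rho$ be a PD on $(0,\infty)$. Let $\nu$ be a measure on $\mathbb R^m$ with $\nu_T\le p^t\rho^{\otimes T}$ for $|T|\le t$. Define, by downward induction on $|T|\le t$,*
$$\eta_T=(p\rho)^{\otimes T}-\nu_T-\sum_{S\supsetneq T,\ |S|\le t}\operatorname{pr}_T\eta_S ,$$
*where $\operatorname{pr}_T$ takes the marginal on $T$. Then $0\le\eta_T\le(p\rho)^{\otimes T}$. If every $\eta_S$ has an $S$-lift, the layer is $t$-independent under the sum of $\nu$ and these lifts.*

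*Proof.* The bounds are immediate for $|T|=t$. For $|T|<t$, the subtracted terms are by induction at most $(p+(1+p)^k-1)(p\rho)^{\otimes T}$, and this factor is at most $1/3+e^{1/3}-1<1$.

An $S$-lift of $\eta_S$ contributes $\operatorname{pr}_T\eta_S$ to the active marginal on $T$ if $T\subset S$, and nothing otherwise. Hence the sum satisfies Eq. 3 with $\pi=p\rho$. Each neuron is active with probability $p$ and is therefore non-constant. □

**Theorem 1 (Admissible weights).** *For a matrix $W$ without zero rows, the following are equivalent:*

1. *For some biases, the layer is $t$-independent under some PD with support $\mathbb R^m$.*
2. *For all negative biases, the layer is $t$-independent under some everywhere positive PDF.*
3. *No relation satisfies $1\le|P|\le t$.*

*Proof.* Clearly 2 implies 1. Under full support every neuron is unbounded, so 1 implies 3 by Lemma 2.

Assume 3, fix negative biases, and let $|S|\le t$. The rows indexed by $S$ are linearly independent, since a relation among them, or its negative, would violate 3. For $i\in S$, the row $w_i$ lies outside the cone generated by the $w_j$ with $j\notin S$ and the $\pm w_l$ with $l\in S\setminus\{i\}$. Otherwise there would be a relation with $i\in P\subset S$. Farkas' lemma gives a vector $u_i$ with
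$$w_i\cdot u_i=1,\qquad w_l\cdot u_i=0\ \ (l\in S\setminus\{i\}),\qquad w_j\cdot u_i\le0\ \ (j\notin S).$$
Let $z$ range over the orthogonal complement of the rows indexed by $S$. Then
$$(y,z)\mapsto\sum_{i\in S}(y_i-b_i)u_i+z$$
is an affine bijection onto $\mathbb R^m$. For $y\in(0,\infty)^S$ and $z$ in a small ball, its value satisfies $L_i=y_i$ for $i\in S$ and $L_j\le b_j+w_j\cdot z<0$ for $j\notin S$. Taking $z$ uniform in this ball, we see that every measure with a density on $(0,\infty)^S$ has an $S$-lift with a density.

Let $\rho$ be the standard exponential PD and $\nu$ a small positive multiple of the standard Gaussian PD. For nonempty $T$ with $|T|\le t$, the vector $(L_i)_{i\in T}$ is then a nondegenerate Gaussian, so the hypothesis of Lemma 4 holds if the multiple is small enough. The resulting PDF is everywhere positive. □

**Definition 3 (Neighborly family).** *Affine functions $D_1,\dots,D_k$ on $\mathbb R^m$ are $t$-neighborly if two conditions hold for every $S$ with $|S|\le t$. The gradients of the $D_i$, $i\in S$, are linearly independent, and at some point $x_S$ these functions vanish while all others are positive.*

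For such a family, we extend $d_S=(D_i)_{i\in S}$ to affine coordinates $(d_S,z_S)$ with origin $x_S$.

**Lemma 5 (Neighborly layers).** *For a $t$-neighborly family and small $h>0$, the layer $Y_i=(h-D_i)_+$ is $t$-independent under some piecewise constant PDF, and also under some smooth log-concave PDF.*

*Proof.* Apply Lemma 4 with $\nu=0$ and $\rho$ uniform on $(0,h)$. Every $\eta_S$ is a multiple of $\rho^{\otimes S}$. For small $h$, all $D_j$ with $j\notin S$ exceed $h$ on the parallelepiped $\{(d_S,z_S)\in(0,h)^m\}$. The uniform PD on it is thus an $S$-lift of $\rho^{\otimes S}$. The log-concave PDF is constructed in Appendix A. □

**Theorem 2 (Maximal width).** *For $t\ge2$, the supremum of the widths of $t$-independent layers on $\mathbb R^m$, over all weights, biases, and inputs of a given class, is given in Table 1.*

| Input class | $m<t$ | $t\le m\le 2t-2$ | $m=2t-1$ | $m=2t$ | $m\ge 2t+1$ |
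|---|---|---|---|---|---|
| (a) All PDs | $m$ | $m+1$ | $\infty$ | $\infty$ | $\infty$ |
| (b) All PDFs | $m$ | $m+1$ | $m+1$ | $\infty$ | $\infty$ |
| (c) Everywhere positive PDFs | $m$ | $m+1$ | $m+1$ | $m+2$ | $\infty$ |
| (d) Everywhere positive log-concave PDFs | $m$ | $m$ | $m$ | $m$ | $m$ |

Table 1: Maximal widths. Row (b) is unchanged if only piecewise constant, or only log-concave, PDFs are allowed.

*Proof.* We begin with the upper bounds. If $m<t$, any $m+1$ rows have a relation with at most $t$ nonzero entries, which Lemma 3 excludes. If $m\le2t-1$, any $m+2$ rows have a relation with $|P|,|Q|\le t$ by Lemma 1. Lemma 3 excludes this when $X$ has a PDF. For $m\le2t-2$ we even have $|P|<t$, which is excluded for every PD. The upper bound in row (d) is Lemma 6 in Appendix A.

Now consider row (c) with $m=2t$. By Theorem 1, a relation with at most $2t+1$ nonzero entries has entries of one sign only, and at least $t+1$ of them. Choose a basis $B$ of the row space among the rows. Each row $j\notin B$ gives a relation $c^j$ supported in $B\cup\{j\}$ with $c^j_j=1$. This relation is nonnegative and has at least $t$ nonzero entries in $B$.

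If $k\ge m+3$, two such relations $c^j,c^l$ overlap in $B$, since $|B|\le2t$. Choose $\lambda>0$ so that a common entry cancels in $c^j-\lambda c^l$. This relation has both signs and at most $2t+1$ nonzero entries, a contradiction.

We turn to the lower bounds. Coordinate neurons with a standard Gaussian input, or with a uniform input on $[-1,1]^m$, attain the width $m$.

For row (b) we use Lemma 5. If $m\ge t$, the $m+1$ barycentric coordinates of a simplex are $t$-neighborly. If $m\ge2t$, take any $k$ and put
$$q_x(\tau)=\tau^{2t}+\sum_{l=1}^{2t}x_l\tau^{l-1},\qquad D_i(x)=q_x(i).$$
Any $t$ of the gradients are independent by the Vandermonde determinant. The polynomial $\tau^{2t-2|S|}\prod_{i\in S}(\tau-i)^2$ supplies $x_S$.

For row (a) it remains to treat $m=2t-1$. Put $q_x(\tau)=\sum_{l=1}^{2t-1}x_l\tau^{l-1}$ and $L_i=1-q_X(i)$. Apply Lemma 4 with the point masses $\rho=\delta_1$ and $\nu=p^t\delta_0$. Then $\eta_S=0$ for $|S|=t$. For $|S|<t$, the polynomial $\prod_{i\in S}(\tau-i)^2$ gives an input at which $Y_i=1$ on $S$ and $Y_j=0$ elsewhere. A point mass at this input is the required lift.

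For row (c) we use Theorem 1. If $m\ge t$, take the standard basis vectors $e_1,\dots,e_m$ and the row $-(e_1+\dots+e_t)$. If $m=2t$, add $-(e_{t+1}+\dots+e_{2t})$. In both cases every relation has $|P|$ divisible by $t+1$.

If $m\ge2t+1$, take $w_i=(1,i,\dots,i^{m-1})$ for arbitrarily many $i$. A relation satisfies $\sum_ic_iq(i)=0$ for all polynomials $q$ of degree at most $2t$. If $|P|\le t$, the choice $q=\prod_{i\in P}(\tau-i)^2$ gives $Q=\emptyset$. The choice $q=1$ then gives $c=0$, which is impossible. □

## Evaluation

We evaluate the independence assumption theoretically in three further settings: independent inputs, second moments only, and generic weights. The proofs are in Appendices B to D.

Theorem 6 of Krapf et al. (2024) requires independent pre-activations for all independent inputs. The following result needs only one input PD and only pairwise independence after activation.

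**Theorem 3 (Darmois–Skitovich theorem for ReLU neurons).** *Let $X$ have independent non-constant coordinates with $Ee^{\lambda X_l}<\infty$ for all real $\lambda$, and let $\Sigma$ be its covariance matrix. Non-constant neurons $Y_1,\dots,Y_k$ are pairwise independent if and only if $W\Sigma W^T$ is diagonal and every non-Gaussian coordinate has a nonzero weight in at most one neuron. In that case the pre-activations are mutually independent and $k\le m$.*

Example 1 in Appendix B shows that this fails when two of the inputs are exponentially distributed.

Propagating a variance through the next linear map requires only uncorrelated neurons. Under an input PDF, this lowers the critical dimension from four to three.

**Theorem 4 (Uncorrelated neurons).** *Over all layers and all input PDFs on $\mathbb R^m$, the supremum of the number of non-constant, square-integrable, pairwise uncorrelated neurons is $1$ for $m=1$, is $3$ for $m=2$, and is infinite for $m\ge3$. Piecewise constant PDFs suffice.*

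In Lemma 4 each neuron is active with probability $1/(3k)$. For fixed $m$, generic weights, and inputs of full support, the order $1/k$ cannot be improved.

**Corollary 1 (Generic weights).**

1. *Let $k>m$, and let any $m$ rows of $W$ be linearly independent. If the layer is $2$-independent under a PD of full support, the expected number of active neurons is less than $m$.*
2. *Let $W$ have independent standard Gaussian entries. Fix $t$, and let $m\to\infty$ with $k/m\to\omega$. The probability that the conditions of Theorem 1 hold tends to $1$ for $\omega<2$ and to $0$ for $\omega>2$.*

## Discussion and Conclusion

For a fixed order $t$ of independence, width alone does not force ReLU neurons to be dependent once the input dimension reaches $2t-1$, $2t$, or $2t+1$, depending on the class of inputs. Since row (a) of Table 1 allows arbitrary PDs, its upper bounds hold for every hidden ReLU layer, with $m$ the width of the preceding layer.

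Our lower bounds are existence results. The input PD is designed for the layer, and the neurons are rarely active. They do not show that independence is a good approximation for a trained network. Indeed, for positive log-concave inputs and for independent inputs with all exponential moments, any $m+1$ non-constant neurons contain a dependent pair. We leave open whether this also holds for independent inputs with heavier tails.

## Appendix

### Appendix A: Log-Concave Inputs

The mixture in Lemma 4 need not be log-concave. We replace it by a harmonic sum of Gaussians, which is log-concave, and then remove an exponentially small error.

*Proof of the second part of Lemma 5.* All sets $S,T$ below have at most $t$ elements. Define the quadratics
$$\psi_S=\sum_{i\in S}(1-\kappa D_i+\varepsilon D_i^2)+\varepsilon|z_S|^2 .$$
We have $\psi_T(x_T)=|T|$. For $\varepsilon=0$, the inequality $\psi_S(x_T)<|T|$ holds if $S\subsetneq T$. It also holds if $S\not\subset T$ and $\kappa$ is large. Fix such a $\kappa>0$, and then fix $\varepsilon>0$ small enough to preserve these inequalities. Each $\psi_S$ is now strongly convex.

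Choose $h\le1/(2\kappa)$ so small that on
$$U_T=\{\|(d_T,z_T)\|_\infty\le2h\}$$
we have $\psi_T>\psi_S$ for $S\ne T$, and $D_j>h$ for $j\notin T$. In particular, the sets $U_T$ are disjoint.

Let $\theta$ be the distribution function of the PDF proportional to $e^{-1/y-1/(h-y)}$ on $(0,h)$. It is smooth and log-concave. Let $\chi:\mathbb R\to[0,1]$ be smooth, supported in $(-2h,2h)$, and equal to one on $[-h,h]$. Write $\chi_S$ for the product of $\chi$ over all coordinates of $(d_S,z_S)$.

For a large parameter $n$, put $g(y)=e^{-n(1-\kappa y+\varepsilon y^2)}$. Let $\gamma_S$ be the Gaussian PDF proportional to $e^{-n\varepsilon|z|^2}$ on $\mathbb R^{m-|S|}$, and let $J_S$ be the absolute Jacobian determinant of $x\mapsto(d_S,z_S)$. Set
$$f_S=J_S\,\gamma_S(z_S)\prod_{i\in S}g(D_i)=C_Se^{-n\psi_S},\qquad\text{where }\log C_S=O(\log n).$$
Our PDF is
$$f=F\prod_{i=1}^k\theta(D_i),\qquad F=\Bigl(\sum_S\frac1{f_S}\Bigr)^{-1}+\sum_S\chi_S\,f_S\,r_S(d_S),$$
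with smooth functions $r_S$ on $[-2h,2h]^S$ still to be chosen.

Define
$$H_T=\frac{1/f_T}{\sum_S1/f_S}\prod_{j\notin T}\theta(D_j),\qquad \delta_T(y)=\int\bigl(1-H_T(y,z)\bigr)\gamma_T(z)\,dz,$$
where the integral uses the coordinates $(d_T,z_T)$. The quotient is a softmax weight of the quadratics $n\psi_S-\log C_S$. Hence $H_T$ and its first two derivatives are $O(n^2(1+|x|)^2)$ everywhere. On $U_T$ the term with $S=T$ dominates, so $\|1-H_T\|_{C^2(U_T)}$ is exponentially small in $n$. Splitting the integral at $\|z\|_\infty=2h$ and using the Gaussian tail bound shows that $\delta_T$ is exponentially small in $C^2([-2h,2h]^T)$.

Put $\rho=\theta g$ and $I_S=\int\gamma_S(z)\prod_l\chi(z_l)\,dz$, so that $I_S\to1$. Under $f$, the density of $d_T$ at $y\in(0,h)^T$ equals $\prod_{i\in T}\rho(y_i)$ times
$$1-\delta_T(y)+\sum_{S\supset T}I_S\int r_S(y,y')\prod_{i\in S\setminus T}(\rho\chi)(y_i')\,dy' .\tag{4}$$
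Sets $S\not\supset T$ contribute nothing, since $D_j>h$ on $U_S$ for $j\in T\setminus S$.

The term with $S=T$ is $I_Tr_T(y)$. By downward induction on $|T|$, we can therefore choose $r_T$ so that Eq. 4 equals one on all of $[-2h,2h]^T$. Since $0\le\rho\chi\le1$, every $r_T$ is exponentially small in $C^2$. The case $T=\emptyset$ gives $\int f=1$. As $f$ vanishes unless all $D_i>0$, the other cases give Eq. 3, with $\pi$ having density $\rho(h-y)$ on $(0,h)$. In particular, the neurons are non-constant.

It remains to check positivity and log-concavity of $F$. Outside the supports of the $\chi_S$, the function $-\log F$ is a log-sum-exp of convex functions, so its Hessian is positive semidefinite. On $U_T$ we have $F=f_T(H_T+\chi_Tr_T)$, and the bracket tends to one in $C^2$. The Hessian of $-\log f_T$ is $n$ times a fixed positive definite matrix. For large $n$, therefore, $F$ is positive and log-concave on $\mathbb R^m$, and $f$ is a smooth log-concave PDF. □

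**Lemma 6.** *If a layer is $2$-independent under an everywhere positive log-concave PDF, its rows are linearly independent.*

*Proof.* By Theorem 1, no two rows are parallel. Since marginals of log-concave PDFs are log-concave (Prékopa 1973), each pair $(L_i,L_j)$ has a positive, log-concave, and hence continuous PDF. This PDF factorizes into its marginals on $(0,\infty)^2$.

For $s>0$, the conditional PDF $G_s$ of $L_j$ given $L_i=s$ is thus log-concave, and $a=G_s(1)>0$ does not depend on $s$. Since $G_s$ has mass one, $G_s(1\pm e/a)\le a/e$. Concavity of $\log G_s$ gives
$$G_s(u)\le a\exp(-a|u-1|/e)\quad\text{for }|u-1|\ge e/a .$$
Hence, for every $j\ne i$, the conditional PDs of $L_j$ given $L_i>M$ are tight as $M\to\infty$. A relation with $c_i\ne0$ would make those of $L_i$ tight as well, which is impossible. □

### Appendix B: Independent Inputs

We use the following classical results.

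- Nondecreasing square-integrable functions of independent variables have nonnegative covariance (Harris 1960). For two non-constant functions of a single variable, the covariance is positive (Chebyshev's association inequality).
- A PD whose cumulant generating function is a polynomial is Gaussian (Marcinkiewicz 1939).
- Independent summands of a Gaussian variable are Gaussian (Cramér 1936).

The finite differences in Step 2 follow the classical proof of the Darmois–Skitovich theorem (Kagan, Linnik, and Rao 1973). Here the functional equation holds only asymptotically, and Step 3 supplies the missing information.

*Proof of Theorem 3.* The stated conditions make the Gaussian parts of the $L_i$ independent, and the remaining parts use disjoint coordinates. Hence the $L_i$ are mutually independent. Their covariance matrix is nonsingular, so $k\le m$.

For the converse, take two pre-activations $U=u_0+\sum_l u_lX_l$ and $V=v_0+\sum_l v_lX_l$ such that $U_+,V_+$ are non-constant and independent. Let $J=\{l\ge1:u_lv_l\ne0\}$. We must show that $\operatorname{Cov}(U,V)=0$ and that $X_l$ is Gaussian for $l\in J$. We may assume $J\ne\emptyset$.

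*Step 1: some ratio $v_l/u_l$ with $l\in J$ is negative.* Otherwise, after sign changes of the coordinates, $U$ and $V$ are both nondecreasing in every coordinate. Fix $l\in J$. Harris' inequality, applied conditionally on $X_l$, gives
$$\operatorname{Cov}(U_+,V_+)\ge\operatorname{Cov}\bigl(E[U_+|X_l],\,E[V_+|X_l]\bigr).$$
Both conditional expectations are nondecreasing in $X_l$, have positive mean, and are strictly increasing where they are positive. They are therefore non-constant, and the right side is positive. This contradicts independence.

*Step 2: there is a Gaussian summand.* Put
$$R(\alpha,\beta)=\log\frac{Ee^{\alpha U+\beta V}}{Ee^{\alpha U}\,Ee^{\beta V}} .$$
For $\alpha,\beta\ge0$ we have $0\le e^{\alpha U_+}-e^{\alpha U}\le1$, the same bound for $V$, and
$$0\le e^{\alpha U_++\beta V_+}-e^{\alpha U+\beta V}\le e^{\alpha U_+}+e^{\beta V_+}.$$
Both $Ee^{\alpha U_+}$ and $Ee^{\beta V_+}$ tend to infinity. Independence thus gives
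$$R(\alpha,\beta)\to0\quad\text{as }\min(\alpha,\beta)\to\infty.\tag{5}$$

Let $r$ range over the $n$ distinct ratios $v_l/u_l$, $l\in J$. Let $Z_r$ be the sum of the $u_lX_l$ with ratio $r$, and $K_r$ its cumulant generating function. With $K=\sum_rK_r$,
$$R(\alpha,\beta)=\sum_rK_r(\alpha+r\beta)-K(\alpha)-\sum_rK_r(r\beta).\tag{6}$$
Fix $r$ and $h>0$. For each of the $n+1$ forms $\alpha$, $\beta$, and $\alpha+r'\beta$ with $r'\ne r$, choose a shift of $(\alpha,\beta)$ that preserves this form and increases $\alpha+r\beta$ by $h$. Apply the corresponding differences to Eq. 6. Writing $\Delta_h$ for the forward difference, Eq. 5 gives
$$\Delta_h^{n+1}K_r(\alpha+r\beta)\to0\quad\text{as }\min(\alpha,\beta)\to\infty .$$
If $r<0$, the argument can be held at any real value during this limit. So $K_r$ is a polynomial and $Z_r$ is a nondegenerate Gaussian. If $r>0$, we obtain $\Delta_h^{n+1}K_r(\lambda)\to0$ as $\lambda\to\infty$. In both cases,
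$$\Delta_h^{n+1}K_r(\alpha+r\beta)\to0\quad\text{as }\beta\to\infty\text{ with }\alpha\text{ fixed}.\tag{7}$$

*Step 3: $R(\alpha,\beta)\to0$ as $\beta\to\infty$ for each fixed $\alpha\ge0$.* Let $E_\beta$ denote expectation after reweighting by $e^{\beta V}/Ee^{\beta V}$. For every nonnegative integrable function $\xi$ of $U_+$, independence gives
$$\bigl|E[\xi e^{\beta V}]-E\xi\,Ee^{\beta V_+}\bigr|\le E\xi,\qquad\text{and hence}\qquad E_\beta\,\xi\to E\xi.\tag{8}$$
By Steps 1 and 2, $U$ has a Gaussian summand $Z_r$. Reweighting preserves its Gaussian form, its variance, and its independence from the rest of $U$. The reweighted PDF of $U$ is therefore $\nu_\beta*\gamma$, for a PD $\nu_\beta$ and a fixed Gaussian PDF $\gamma$.

Every sequence $\beta\to\infty$ has a subsequence along which $\nu_\beta$ converges vaguely to a measure $\nu$ of mass at most one. Along it, $\nu_\beta*\gamma\to\nu*\gamma$ pointwise and boundedly. By Eq. 8, $\nu*\gamma=\nu_0*\gamma$ on $(0,\infty)$. Both functions are real analytic, so they agree on $\mathbb R$.

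By Scheffé's lemma, the reweighted PD of $U$ therefore converges to its original PD in total variation. Since $e^{\alpha U_+}-e^{\alpha U}$ is bounded, Eq. 8 with $\xi=e^{\alpha U_+}$ gives $E_\beta e^{\alpha U}\to Ee^{\alpha U}$, as claimed.

*Step 4: conclusion.* Apply $\Delta_h^{n+1}$ in $\alpha$ to Eq. 6 and let $\beta\to\infty$. Step 3 and Eq. 7 give $\Delta_h^{n+1}K=0$ on $[0,\infty)$ for all $h>0$. Since $K$ is analytic, it is a polynomial. Thus $\sum_{l\in J}u_lX_l$ is Gaussian, and so is each of its summands. Now $R(\alpha,\beta)=\alpha\beta\operatorname{Cov}(U,V)$, and Eq. 5 forces the covariance to vanish. □

**Example 1 (Exponential tails).** Let $X_1,\dots,X_4$ be independent, with $X_3,X_4$ standard exponential. Let $X_1$ be uniform on $[-1,1]$ and $X_2$ uniform on $[-a,a]$, where $a>0$ solves $(\sinh a/a)^2=\coth1$. This choice gives $Ee^{2X_1}=(Ee^{X_1}Ee^{X_2})^2$. Put
$$U=X_1+X_2+X_3-1-a,\qquad V=X_1-X_2+X_4-1-a .$$
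For $s,u\ge0$, conditioning on $X_1,X_2$ gives
$$\Pr(U>s,V>u)=e^{-s-u-2-2a}Ee^{2X_1}=\Pr(U>s)\Pr(V>u).$$
So $U_+$ and $V_+$ are independent although they share two non-Gaussian inputs. By the classical Darmois–Skitovich theorem, $U$ and $V$ are dependent.

### Appendix C: Uncorrelated Neurons

*Proof of Theorem 4.* For $m=1$, any two neurons are non-constant monotone functions of one variable and therefore have nonzero covariance.

For $m=2$, Theorem 2 provides three neurons. Suppose that there are four, and add $Y_0=L_0=1$. With $\mu_i=EY_i>0$, we have $EY_iY_j=\mu_i\mu_j$ for all $i\ne j$. None of the five affine functions $L_i$ is zero or a positive multiple of another. They lie in a space of dimension three. After rescaling, Lemma 1 therefore gives an identity
$$\sum_{i\in P}L_i=\sum_{j\in Q}L_j,\qquad |P|,|Q|\le2,$$
in which at least one side has two elements.

Put $R=\sum_{j\in Q}Y_j$, so that $R\ge(\sum_{i\in P}L_i)_+$. If $|P|\le1$, it follows that $\sum_{i\in P}\mu_i\le ER$. If $P=\{i,l\}$, consider
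$$G=\Bigl(\frac{Y_i}{\mu_i^2}+\frac{Y_l}{\mu_l^2}\Bigr)R-\Bigl(\frac1{\mu_i}+\frac1{\mu_l}\Bigr)^2Y_iY_l .$$
Where $Y_iY_l=0$, we have $G\ge0$. The event $Y_iY_l>0$ has positive probability, and on it $R\ge Y_i+Y_l$. There we obtain $G\ge(L_i/\mu_i-L_l/\mu_l)^2$, which is almost surely positive because $X$ has a PDF. Hence
$$0<EG=\Bigl(\frac1{\mu_i}+\frac1{\mu_l}\Bigr)(ER-\mu_i-\mu_l).$$
Thus $\sum_P\mu_i\le\sum_Q\mu_j$, with strict inequality if $|P|=2$. Exchanging $P$ and $Q$ gives a contradiction.

For $m\ge3$ and any $k$, put $q_x(\tau)=\tau^3+x_3\tau^2+x_2\tau+x_1$ and $L_l=q_X(l)$ for $1\le l\le k$. Add the constant $Y_{k+1}=1$. For $1\le i<j\le k+1$, let $\nu_{ij}$ be uniform on a small cube around an input whose cubic has the roots $i-\frac14$, $i+\frac14$, and $j-\frac14$. On this cube, $Y_l>0$ exactly when $l=i$ or $l\ge j$. Let $\nu_0$ be uniform on a small cube around an input with cubic $(\tau-k-1)^3$, where all $k$ neurons are inactive.

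We seek a mixture $\sum a_{ij}\nu_{ij}+(1-\sum a_{ij})\nu_0$ with
$$EY_iY_j=\delta^{2k+2-i-j}\qquad(1\le i<j\le k+1).\tag{9}$$
The case $j=k+1$ says that $EY_i=\delta^{k+1-i}$, and the other cases then say that the neurons are uncorrelated.

The measure $\nu_{i'j'}$ contributes to $EY_iY_j$ only if either $i'=i$ and $j'\le j$, or $j'\le i$. Apart from $(i',j')=(i,j)$, this implies $i'+j'<i+j$. So Eq. 9 is a triangular linear system with positive diagonal, and induction on $i+j$ gives
$$a_{ij}=\delta^{2k+2-i-j}\Bigl(\frac1{E_{\nu_{ij}}Y_iY_j}+O(\delta)\Bigr).$$
All exponents are at least one. For small $\delta>0$, the weights are therefore positive with sum less than one. The mixture has a piecewise constant PDF, and its neurons are non-constant. □

### Appendix D: Generic Weights

*Proof of Corollary 1.* For the first claim, let $p_j=\Pr(Y_j>0)$ and condition on $Y_i>M$. The pre-activation $L_i$ is an affine function of any $m$ others. If these are all active, one of them must exceed a bound that tends to infinity with $M$. By pairwise independence, this has conditional probability tending to zero. The conditional expected number of other active neurons equals $\sum_{j\ne i}p_j$, which is therefore at most $m-1$. Summing over $i$ gives $\sum_jp_j\le k(m-1)/(k-1)<m$.

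For the second claim we follow the face count of Donoho and Tanner (2010). By Wendel (1962), $n$ independent standard Gaussian vectors in $\mathbb R^d$ lie in a halfspace through the origin, open or closed, with probability $\Pr(\operatorname{Bin}(n-1,\frac12)\le d-1)$.

If $\omega>2$, then with probability tending to one the rows $w_2,\dots,w_k$ positively span $\mathbb R^m$. This gives a relation with $P=\{1\}$.

Let $\omega<2$. We may assume $k>m>t$, since there are almost surely no relations for $k\le m$. For $|S|=t$, project the other rows onto the orthogonal complement of the rows in $S$. By Wendel's formula, except with exponentially small probability there is a vector $u$ with $w_i\cdot u=0$ on $S$ and $w_j\cdot u<0$ off $S$. By a union bound, such vectors exist for all $S$ with probability tending to one. Pairing a relation with $P\subset S$ against $u$ shows that it is supported in $S$. This is impossible, because any $t$ rows are almost surely linearly independent. □
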